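# A SHARP ASYMPTOTIC RUN SIZE FOR COVERING BOUNDED MAIN EFFECTS, ATTAINED BY FORWARD SELECTION ON SUPERSATURATED DESIGNS WITH DUMMY COLUMNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coverage probability of a screening experiment is the probability that the selected factors include every active factor. We find the run size at which its maximum over all designs jumps from zero to one. The model has main effects only, with $m\to\infty$ factors of which a known number $k=m^{\theta+o(1)}$, $0<\theta<1$, are active. Active effects are bounded away from zero and infinity, and errors are normal with variance $\sigma^2\ge1$, where $k/\sigma^2$ grows like a positive power of $k$. The threshold is

$$n^*=\frac{k}{1-(k/\sigma^2)^{-1/(2\log(m/k))}}.$$

With $(1+\epsilon)n^*$ runs, forward selection achieves coverage with probability tending to one on a two-level design whose columns have graded imbalance. The design has one dummy column per run, and these are unnecessary when $\theta<1/2$. With $(1-\epsilon)n^*$ runs, the coverage probability tends to zero for every design with entries in $[-1,1]$ and every analysis returning at most $k^{1+o(1)}$ factors. This converse assumes a uniformly random active set and independent effects with a common bounded density. Under the same prior, two-level designs whose $E(s^2)$ efficiency or D efficiency stays bounded away from zero need a constant factor more than $n^*$ runs.

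## 1 INTRODUCTION

An experimenter who screens many factors in few runs mainly wants to lose none of those that matter. Allen and Bernshteyn (2003) made this a design criterion: the probability $p_{COV}$ that stepwise regression selects a set covering all active factors. Zheng and Allen (2007) developed a simulation optimization method to maximize $p_{COV}$ over two-level designs and applied it to problems with up to 14 factors. A search of this kind leaves three questions unanswered. How many runs does the best design need? Is anything lost by analyzing it with stepwise regression? Would a classical surrogate criterion have produced an equally good design? This paper answers them asymptotically for main effects of bounded size.

### 1.1 Supersaturated Designs and Coverage

A design is an $n\times m$ matrix $X$ with columns $x_j$, chosen before any response is seen. It is two-level if its entries are $\pm1$. The response is

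$$y=\beta_0\mathbf 1+\sum_{j\in S}\beta_jx_j+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \beta_{\min}\le|\beta_j|\le\beta_{\max}\quad(j\in S), \tag{1}$$

where $S$ is the set of $k$ active factors and $\beta_{\min},\beta_{\max}$ are positive constants. Write $L=\log k$ and $\ell=\log(m/k)$. Throughout, $m\to\infty$, $\sigma\ge1$, and

$$\frac{\log k}{\log m}\to\theta\in(0,1),\qquad \frac{\log(k/\sigma^2)}{2\ell}\to\alpha>0,\qquad \frac nk\to\nu\in(0,\infty). \tag{2}$$

Any fixed error variance is included by rescaling, and then $\alpha=\theta/(2-2\theta)$.

By *the prior* we mean that $S$ is uniform among sets of size $k$ and that, independently, the effects are i.i.d. with a fixed bounded density supported on the range in (1). For an analysis returning a set $\hat S(y)$, we write $p_{COV}=\mathbb P(S\subseteq\hat S)$ under the prior.

### 1.2 Earlier Work on Screening Design Optimization

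Supersaturated designs are usually chosen to be nearly orthogonal, by the $E(s^2)$ criterion (Booth and Cox 1962) or by Bayesian D-optimality (Jones, Lin, and Nachtsheim 2008). Abraham, Chipman, and Vijayan (1999) warned that stepwise analysis of supersaturated designs can mislead. Marley and Woods (2010) found by simulation that unbalanced designs can perform well. Stallrich et al. (2025) optimized designs for sign recovery by the lasso.

Asymptotic run sizes have mostly been studied for random matrices with identically distributed entries. Guarantees for greedy selection then require order $k\log m$ runs (Tropp and Gilbert 2007, Fletcher and Rangan 2012, Joseph 2013). Channel capacity arguments show that about $k/\alpha$ runs are necessary (Wang, Wainwright, and Ramchandran 2010). Finer information limits for Gaussian matrices are due to Scarlett and Cevher (2017) and Reeves, Xu, and Zadik (2019). For noiseless data with known integer effect values, Hahn-Klimroth and Müller (2022) gave a design and an efficient decoder using $O(k)$ runs.

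The closest work is that of Fletcher, Rangan, and Goyal (2012). They use a Gaussian matrix, a known exponentially decreasing profile of signal powers, and a one-pass detector. In our notation their sufficient condition is

$$\nu>1+\frac{1+\sqrt\theta}{(1-\sqrt\theta)\,\alpha}. \tag{3}$$

The idea of grading signal powers is taken from their work and from sparse superposition codes (Joseph and Barron 2014).

### 1.3 The Proposed Scheme

Define

$$\nu^*=\frac1{1-e^{-\alpha}}. \tag{4}$$

Under (1) and (2), we prove three results.

- **Theorem 1.** If $\nu>\nu^*$, forward selection covers $S$ within $k+o(k)$ steps, with probability tending to one, on a random two-level design. The design depends on $k$ and has $n$ dummy columns, which can be dispensed with if $\theta<1/2$.
- **Theorem 2.** If $\nu<\nu^*$, then $p_{COV}\to0$ under the prior for all designs with entries in $[-1,1]$ and all analyses returning at most $k^{1+o(1)}$ factors.
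- **Theorem 3.** For two-level designs with nonvanishing $E(s^2)$ efficiency or D efficiency, the conclusion of Theorem 2 persists strictly above $\nu^*$.

To our knowledge, the threshold (4) is new, as is its attainment by forward selection.

The scheme rests on imbalance. Once the intercept is fitted, a factor that is rarely at its high level has a short column, so imbalance controls the power with which each factor appears. After $t$ steps, about $n-t$ residual degrees of freedom remain. To outscore all but $o(k)$ inactive factors, the next active factor must explain a fraction $2\ell/(n-t)$ of the residual sum of squares. That sum can fall by a total factor of about $k/\sigma^2$. This suggests the condition $2\ell\log(n/(n-k))<\log(k/\sigma^2)$, which is $\nu>\nu^*$.

Section 2 presents the design and proves coverage. Section 3 gives the lower bound. Section 4 compares the result with classical criteria and earlier bounds, and Section 5 concludes.

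## 2 THE PROPOSED DESIGN

### 2.1 The Proposed Method

Let $\nu>\nu^*$, so that $\log(\nu/(\nu-1))<\alpha$. By (2), we can fix $\gamma>0$ so small that, with $\Lambda=(2+2\gamma)\ell$ and $m$ large,

$$w_{\min}\equiv\frac n4\Big(1-\frac kn\Big)^{\Lambda}\ge\sigma^2k^\gamma. \tag{5}$$

**Grade.** For each factor $j$, draw $U_j$ independently and uniformly from $[1-k/n,1]$. Define $q_j\le1/2$ by $4q_j(1-q_j)=U_j^\Lambda$.

**Generate.** Set $x_{ij}=2z_{ij}-1$, where the $z_{ij}$ are independent Bernoulli$(q_j)$ variables. Append $n$ dummy columns, assigned to no factor. The $i$th is $+1$ in run $i$ and $-1$ elsewhere.

**Repeat.** Starting from the intercept, enter the column that most reduces the residual sum of squares, breaking ties by a fixed order.

**Until** the F-to-enter statistic falls below a chosen threshold or the model is saturated.

The dummy columns require no extra runs. Such run indicators have been used for robust variable selection (McCann and Welsch 2007). Here they ensure that the greedy rule bounds the individual residuals, through (6) below.

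We analyze the method without its stopping threshold and check the F statistics at the end.

### 2.2 Notation and Concentration

Fix any sequence of active sets and effects satisfying (1). We write "w.h.p." for "with probability tending to one," and all statements are for large $m$. Positive constants $c,C$ may depend on the parameters in (1), (2) and (5), and further dependence is shown by a subscript. Note that $\ell$ and $\Lambda$ have order $L$.

$a_j\equiv$ the centered column $(z_{ij}-q_j)_{i\le n}$.

$w_j\equiv nq_j(1-q_j)$. Thus $w_j\ge w_{\min}$ and $nq_j\le2w_j$.

$s_j\equiv b_j^2w_j=\beta_j^2nU_j^\Lambda$, the *strength* of $j\in S$, where $b_j=2\beta_j$.

$s(J)\equiv\sum_{j\in J}s_j$ and $u_J\equiv\sum_{j\in J}b_ja_j$, for $J\subseteq S$.

$S_{>h},\ S_{\le h}\equiv$ the active factors with strength above $h$ and at most $h$, respectively.

$P_T\equiv$ the projection onto the orthogonal complement of $\mathbf 1$ and a set $T$ of columns.

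$r(T)\equiv P_Ty=P_T(u_{S\setminus T}+\sigma\varepsilon)$, with $R(T)\equiv\|r(T)\|^2$ and $E(T)\equiv s(S\setminus T)$.

$G(T)\equiv$ the largest *gain* $\langle x,r(T)\rangle^2/\|P_Tx\|^2$ among active and dummy columns $x$, with $0/0=0$.

$\varphi(x)\equiv(x/n^2)^{1/\Lambda}$ and $n_0\equiv(n+k)/2$.

On $[1,n^3]$, the function $\varphi$ lies between two positive constants. Multiplying its argument by a fixed power of $L$ changes it by a factor $1+o(1)$.

Let $T_t$ be the first $t$ columns entered, with corresponding quantities $P_t,r_t,R_t,E_t,G_t$. *Step $t$* leads from $T_t$ to $T_{t+1}$. The rank of $P_t$ is $d_t=n-1-t$. Since the $i$th dummy column has gain at least $r(T)_i^2$,

$$R_{t+1}\le R_t-G_t,\qquad \|r(T)\|_\infty^2\le G(T). \tag{6}$$

Besides the inequalities of Hoeffding and Bernstein, we use three published results.

- **Talagrand (1995).** A convex 1-Lipschitz function $f$ of independent $[0,1]$-valued variables differs from its median by more than $x$ with probability at most $4e^{-x^2/4}$. For $f\ge0$, the median can therefore be replaced by $(\mathbb Ef^2)^{1/2}$ after changing the constants.
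- **Hanson–Wright (Rudelson and Vershynin 2013).** Let $\xi\in\mathbb R^n$ have independent centered coordinates of subgaussian norm at most $K$, and let $Q$ be an orthogonal projection. For $0<\delta<1$, the probability that $\|Q\xi\|^2$ differs from its mean by more than $\delta K^2n$ is at most $2e^{-c\delta^2n}$.
- **Matrix Chernoff (Tropp 2012).** Take independent positive semidefinite $n\times n$ matrices of norm at most $C$ whose means sum to at most $I$. Their sum has norm above $x\ge e$ with probability at most $n(e/x)^{x/C}$.

Our projections annihilate $\mathbf 1$, so vectors with i.i.d. coordinates can be centered before projection at no cost. To *clip* a vector at $M$ is to move each coordinate to the nearest point of $[-M,M]$.

**Lemma 1** *W.h.p. the following hold.*

*(a) Uniformly for $1\le h\le n^2$,*

$$s(S_{\le h})\le(1+o(1))\frac{nh\,\varphi(nh)}\Lambda,\qquad |S_{>h}|\ge\min\{k,\ n-n\varphi(nh)\}-o(n).$$

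*(b) $\|\varepsilon\|^2\le2n$, $\|a_j\|^2\le Cw_j$ for all $j\in S$, and $\|u_J\|^2\le CL\,s(J)$ for all $J\subseteq S$.*

*(c) $\|u_J\|_\infty\le C(s(S_{\le h})/n+L)$ for all $h$ and all $J\subseteq S_{\le h}$.*

**Proof.** We have $s_j\le h$ exactly when $U_j\le\varphi(nh)|\beta_j|^{-2/\Lambda}=(1+o(1))\varphi(nh)$. The second part of (a) follows from the Glivenko–Cantelli theorem. Integrating against the density $n/k$ of $U_j$ gives

$$\mathbb E\,s_j1\{s_j\le h\}\le(1+o(1))\frac{nh\,\varphi(nh)}{k\Lambda}.$$

These variables lie in $[0,h]$, so their sum exceeds its mean by $hk^{2/3}=o(nh/\Lambda)$ with probability at most $\exp(-2k^{1/3})$. A union bound over a geometric grid of ratio $1+1/k$, together with monotonicity in $h$, completes (a).

The first two claims of (b) follow from the law of large numbers and from Bernstein's inequality with (5). For the third, apply matrix Chernoff to $w_j^{-1}a_ja_j^\top1\{\|a_j\|^2\le Cw_j\}$, $j\in S$.

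For (c), there are at most $k+1$ sets $S_{\le h}$. Bernstein's inequality gives $\sum_{S_{\le h}}z_{ij}\le2\sum_{S_{\le h}}q_j+CL$ for all these sets and all rows $i$. Finally, $q_j\le Cs_j/n$. □

From now on we condition on values of the $U_j$ satisfying (a). Let $\mathcal G$ be the event in (b) and (c). On $\mathcal G$, every $T$ satisfies

$$R(T)\le CL\,(E(T)+n\sigma^2)\le CLn^2. \tag{7}$$

**Lemma 2** *Fix $0<\delta\le1/2$ and a set $T$ with $|T|\le n_0$. Condition on its columns, and put $P=P_T$ and $\kappa=\operatorname{rank}(P)/n\ge c$.*

*(a) For a factor $j\notin T$, we have $\|Pa_j\|^2\ge(1-\delta)\kappa w_j$ except with probability $\exp(-c_\delta k^\gamma)$.*

*(b) If $W\subseteq S\setminus T$ and $s(W)\ge\delta n$, then except with probability $e^{-c_\delta n}$,*

$$\sum_{j\in W}b_j^2\|Pa_j\|^2\le(1+\delta)\kappa s(W),\qquad \|Pu_W\|^2\ge(1-\delta)\kappa s(W). \tag{8}$$

**Proof.** The functions $\|Pa_j\|$ and $(\sum_Wb_j^2\|Pa_j\|^2)^{1/2}$ are convex and $C$-Lipschitz in the $z_{ij}$. Their mean squares are $\kappa w_j$ and $\kappa s(W)$. Talagrand's inequality gives (a) and the first half of (8).

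For the second half, let $\xi=u_W\sqrt{n/s(W)}$. Its coordinates are i.i.d. with variance one, and Bernstein's inequality gives $\mathbb P(|\xi_i|>x)\le2e^{-c_\delta x}$ for $x\ge1$. Let $\tilde\xi$ be $\xi$ clipped at a large constant $M=M(\delta)$. Then $\operatorname{Var}\tilde\xi_i\ge1-\delta/4$. Except with probability $e^{-c_\delta n}$, at most $M^{-5}n$ coordinates are clipped.

For a fixed set $I$ of at most $M^{-5}n$ rows, let $Q_I$ project onto the vectors in the range of $P$ that vanish on $I$. Its rank is at least $(1-\delta/4)\kappa n$. By Hanson–Wright, $\|Q_I\tilde\xi\|^2\ge(1-\delta)\kappa n$ except with probability $2\exp(-c\delta^2M^{-4}n)$. There are at most $\exp(CM^{-5}n\log M)$ sets $I$, so for large $M$ a union bound covers all of them. Taking $I$ to be the clipped rows gives $\|P\xi\|\ge\|Q_I\xi\|=\|Q_I\tilde\xi\|$. □

### 2.3 The Speed of Forward Selection

Call $T$ *$\delta$-fast* if

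$$R(T)\ge\frac{E(T)}{\sqrt L}\qquad\text{and}\qquad\frac{G(T)}{R(T)}\ge(1-\delta)\frac{\Lambda}{n\,\varphi(R(T))}. \tag{9}$$

By (6) and the inequality $(1-x)^{1/\Lambda}\le1-x/\Lambda$,

$$T_t\text{ is }\delta\text{-fast}\quad\Longrightarrow\quad\varphi(R_{t+1})\le\varphi(R_t)-\frac{1-\delta}n. \tag{10}$$

**Lemma 3** *Fix $\delta>0$. Let $|T|\le n_0$ and $E=E(T)\ge n\sigma^2L^2$, and let $K\subseteq S\setminus T$ satisfy $s(K)\ge(1-L^{-2})E$. There is an event $\mathcal B(T,K)$, determined by the columns in $T\cup K$, such that $T$ is $\delta$-fast on $\mathcal G\setminus\mathcal B(T,K)$. Given the columns in $T$, its probability is at most $e^{-c_\delta n}$.*

**Proof.** It suffices to take $\delta$ small and show that $T$ is $C\delta$-fast. Put

$$h=(1-3\delta)\frac{\Lambda E}{n\varphi(E)},\qquad W=K\cap S_{>h},\qquad V=K\cap S_{\le h}.$$

Since $\varphi(nh)=(1+o(1))\varphi(E)$, Lemma 1(a) gives $s(S_{\le h})\le(1-2\delta)E$. Hence $s(W)\ge\delta E$.

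Let $\mu=E/n\ge L^2$, and let $\tilde u$ be $u_V$ clipped at $C\mu$. By Lemma 1(c), we can choose $C$ so that $\tilde u=u_V$ on $\mathcal G$. Bernstein's bound $2\exp(-cx^2/(\mu+x))$ for the coordinates of $u_V$ shows that those of $\tilde u$ have subgaussian norm at most $C\sqrt\mu$. Their variance is at most $s(V)/n$, since clipping is 1-Lipschitz.

Write $P=P_T$ and $A=\|Pu_W\|$. Let $\mathcal B(T,K)$ be the event that (8) or one of the following fails:

$$\|P\tilde u\|^2\le\kappa s(V)+\delta E,\qquad|\langle Pu_W,\tilde u\rangle|\le\delta^2\sqrt E\,A.$$

The probability bound follows from Lemma 2, Hanson–Wright, and the subgaussian tail bound, because $\tilde u$ is independent of $Pu_W$.

Now work on $\mathcal G\setminus\mathcal B(T,K)$ and write $r,R,G$ for the quantities at $T$. By Lemma 1(b), $r$ differs from $Pu_W+Pu_V$ by a vector of norm $o(\sqrt E)$. By (8), $A^2\ge c\delta E$ and $A^2+\kappa s(V)\ge cE$. Therefore

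$$\langle u_W,r\rangle\ge(1-C\delta)A^2,\qquad R\le(1+C\delta)(A^2+\kappa s(V))\le(1+C\delta)\frac{A^2E}{s(W)}.$$

The definition of $G$, Cauchy–Schwarz and $|W|\le s(W)/h$ give

$$\langle u_W,r\rangle^2\le G\,|W|\sum_{j\in W}b_j^2\|Pa_j\|^2\le(1+\delta)\frac{G\kappa s(W)^2}h.$$

Combining these bounds and using (8) once more,

$$\frac GR\ge(1-C\delta)\frac{hA^2}{\kappa s(W)E}\ge(1-C\delta)\frac\Lambda{n\varphi(E)}.$$

Finally, $R\ge\langle u_W,r\rangle^2/A^2\ge c\delta E$, while $R\le CLE$ by (7). Thus $\varphi(R)=(1+o(1))\varphi(E)$, and (9) follows. □

Call $T$ *eligible* if $|T|\le n_0$ and $T$ contains at most $nL^{-3/2}$ inactive factors. Dummy columns are not counted as factors. Call $T$ *$\eta$-admissible* if it is eligible and $|T\triangle S_{>h}|\le\eta n$ for some $h$. For small $\eta$, the number of $\eta$-admissible sets is at most

$$(k+1)(m+1)^{nL^{-3/2}}\sum_{i\le\eta n}\binom{2n}i\le e^{\sqrt\eta\,n}. \tag{11}$$

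A union bound over these sets only controls the speed to an accuracy much coarser than $\eta$. That is too weak to keep the method $\eta$-admissible. Part (b) of the next lemma supplies arbitrary accuracy outside a bounded number of scales.

**Lemma 4** *Fix $\delta>0$ and consider only sets with $E(T)\ge n\sigma^2L^2$.*

*(a) If $\eta$ is small enough, then w.h.p. every $\eta$-admissible set is $\delta$-fast.*

*(b) There is a constant $B=B(\delta)$ such that w.h.p. every chain $T^1\subset\dots\subset T^{B+1}$ of eligible sets with $E(T^{i+1})\le E(T^i)/L^2$ for all $i$ has a $\delta$-fast member.*

**Proof.** Part (a) follows from (11) and Lemma 3 with $K=S\setminus T$.

For (b), fix a chain and put $K_i=(S\cap T^{i+1})\setminus T^i$. Lemma 3 applies to $(T^i,K_i)$, and $\mathcal B(T^i,K_i)$ is determined by the columns in $T^{i+1}$. By successive conditioning, all $B$ of these events occur with probability at most $e^{-c_\delta Bn}$.

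A chain is specified by stating when, if ever, each column joins it. Hence there are at most

$$(B+2)^{2n}\big((B+1)m+1\big)^{nL^{-3/2}}=e^{2n\log(B+2)+o(n)}$$

chains. Choose $B$ with $c_\delta B>3\log(B+2)$. □

### 2.4 Coverage Theorem

The next two lemmas use the method with one column *withheld* from the candidates and $y$ unchanged. This agrees with the actual method until that column enters. The device is adapted from Tropp and Gilbert (2007). The use of strong correlation between successive scores follows Fletcher and Rangan (2012). Put $\zeta_t^2=d_tG_t/R_t$.

**Lemma 5** *W.h.p. at most $n/L^2$ inactive factors enter at steps $t$ satisfying*

$$t\le n_0,\qquad1\le R_t\le n^3,\qquad\zeta_t^2\ge(2+\gamma)\ell. \tag{12}$$

**Proof.** Fix an inactive factor $j$, withhold it, and condition on $y$ and all other columns. These are independent of $a_j$. Consider the steps of the withheld method that satisfy (12), and let $\rho>0$ be a small constant. We may discard $O(n)$ events of probability $\exp(-c_\rho L^2)$, since their total over all $j$ is $o(1)$.

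By Lemma 2(a), we may assume $\|P_ta_j\|^2\ge(1-\rho)^2d_tw_j/n$ at all these steps. If $j$ actually enters at step $t$, its gain is at least $G_t$, so

$$|Z_t|\ge(1-\rho)\zeta_t,\qquad\text{where }Z_t=\langle a_j,r_t\rangle\sqrt{n/(w_jR_t)}. \tag{13}$$

The variable $Z_t$ has variance one. By (5) and (6), it is a sum of independent centered terms bounded by $C\zeta_tk^{-\gamma/2}$. Bernstein's inequality therefore lets us discard (13) whenever $\zeta_t\ge L$.

Divide the remaining steps into groups. Each group begins at the first unassigned step $p$ and contains the remaining steps $t\ge p$ with $R_t\ge(1-1/L)R_p$. There are $O(L^2)$ groups.

Within a group, $\|r_t-r_p\|^2=R_p-R_t\le R_p/L$. Thus $Z_t\sqrt{R_t/R_p}-Z_p$ has variance at most $1/L$, and its terms are bounded by $CLk^{-\gamma/2}$. By Bernstein's inequality, we may assume that its absolute value is at most $\rho\sqrt\ell$.

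For small $\rho$, (13) now forces $Z_p^2\ge(2+\gamma/2)\ell$ at the first step of some group. A last application of Bernstein's inequality bounds this probability by $e^{-(1+\gamma/5)\ell}$ per group. The expected number of factors in question is at most $CL^2k(k/m)^{\gamma/5}+o(1)=o(n/L^2)$. Apply Markov's inequality. □

**Lemma 6** *If $\eta$ is small enough, then w.h.p. $G_t\ge w_{\min}/L$ whenever $T_t$ is $\eta$-admissible and $S\not\subseteq T_t$.*

**Proof.** Fix a small $\rho>0$. The constants $c,C$ below do not depend on it. For a set $T$, write $P=P_T$, $u=u_{S\setminus T}$, $E=E(T)$ and $A=\|Pu\|$. If $\eta$ is small in terms of $\rho$, then w.h.p. every $\eta$-admissible $T$ satisfies:

1. $A^2\ge cE$ if $E\ge\rho\sigma^2n$;
2. $|\langle Pu,\varepsilon\rangle|\le\rho\sqrt n\,A$;
3. $\|(P-P_{S\setminus j})\varepsilon\|\le\rho\sqrt n$ for all $j\in S$, if $E<\rho\sigma^2n$.

By (11), it is enough that each claim fails for fixed $T$ with probability at most $e^{-c_\rho n}$. The first is Lemma 2(b), and the second is a normal tail bound. In the third, $|S\setminus T|\le CE/w_{\min}=o(n)$. Both $P-P_{T\cup S}$ and $P_{S\setminus j}-P_{T\cup S}$ are then projections of rank at most $2\eta n$, independent of $\varepsilon$, so a chi-squared tail bound applies.

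Put $r^j=P_{S\setminus j}\,y=P_{S\setminus j}(b_ja_j+\sigma\varepsilon)$. This projection is independent of $(a_j,\varepsilon)$. Lemma 2(a), Hoeffding's inequality and normal tail bounds show that w.h.p., for all $j\in S$,

$$\|r^j\|_\infty\le C\sigma\sqrt L,\qquad|\langle a_j,r^j\rangle|\ge2cw_j-C\sigma\sqrt{w_jL}\ge cw_j. \tag{14}$$

Suppose now that $T=T_t$ is $\eta$-admissible, $S\not\subseteq T$, and $G_t<w_{\min}/L$. For every $j\in S$, we have $|\langle a_j,r_t\rangle|\le\sqrt{G_t}\|a_j\|=o(w_j)$. By claim 2,

$$A^2-\rho\sigma\sqrt n\,A\le\langle u,r_t\rangle=o(E).$$

For small $\rho$, this contradicts claim 1 unless $E<\rho\sigma^2n$. In that case it gives $A\le2\rho\sigma\sqrt n$.

Choose $j\in S\setminus T$ and put

$$f=r_t-r^j=Pu+\sigma(P-P_{S\setminus j})\varepsilon-b_jP_{S\setminus j}a_j.$$

Using claim 3, $\|b_ja_j\|^2\le CE$, (6) and (14), we obtain

$$\|f\|\le C\sigma\sqrt{\rho n},\qquad\|f\|_\infty\le\sqrt{w_j},\qquad|\langle a_j,f\rangle|\ge cw_j. \tag{15}$$

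It remains to show that (15) is unlikely. Fix $j$ and $t$, and define $f$ from the method with $j$ withheld. Condition on $y$ and all columns except $j$. This determines $f$ and the numbers $e_i=b_jz_{ij}+\sigma\varepsilon_i$. The $z_{ij}$ remain independent, with success probabilities $\pi_i$ given by

$$\frac{\pi_i}{1-\pi_i}=\frac{q_j}{1-q_j}e^{\lambda_i},\qquad\lambda_i=\frac{b_je_i-b_j^2/2}{\sigma^2}.$$

Thus $|\pi_i-q_j|\le q_j|e^{\lambda_i}-1|\le Cq_j\sigma^{-1}e^{C|\varepsilon_i|}$. By the law of large numbers, w.h.p. and simultaneously for all $j\in S$,

$$\|\pi-q_j\mathbf 1\|\le Cq_j\sqrt n/\sigma. \tag{16}$$

Condition (16) and the first two conditions in (15) are determined by the conditioning. When they hold, the conditional mean of $\langle a_j,f\rangle$ is at most $C\sqrt\rho\,w_j$ in absolute value. Its conditional variance is at most $\|f\|_\infty\|\pi\|\|f\|\le C\sigma w_j^{3/2}$.

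For small $\rho$, Bernstein's inequality bounds the conditional probability of the third condition in (15) by $2\exp(-c\sqrt{w_j}/\sigma)\le2\exp(-ck^{\gamma/2})$. A union bound over $j$ and $t$ completes the proof. □

**Theorem 1** *Assume (1), (2) and $\nu>\nu^*$, and fix $\eta>0$. With probability tending to one, uniformly in $S$ and the effects, the method of Section 2.1 enters every active factor within $k+\eta n$ steps, and every step up to that point has F-to-enter statistic at least $2\log(m/k)$. If $\theta<1/2$, the same holds for a random $n\times m$ two-level design with no dummy columns.*

**Proof.** Choose $\delta\le1/2$ with $(1-\delta)^2(2+2\gamma)\ge2+\gamma$. We may take $\eta$ as small as needed. Work on $\mathcal G$, on the events of Lemmas 4(a), 5 and 6, and on the event of Lemma 4(b) with accuracy $\eta/8$.

Put $R_*=nw_{\min}/L^3$, and let $\tau$ be the first $t$ with $R_t\le R_*$. By (5) and (7),

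$$E_t\ge n\sigma^2L^2\ \ (t<\tau),\qquad\varphi(R_0)\le1+o(1),\qquad\varphi(R_*)=1-k/n-o(1).$$

We show by induction that $T_0,\dots,T_\tau$ are $\eta$-admissible. This is clear for $T_0=\emptyset$. Suppose it holds for $T_0,\dots,T_t$, where $t<\tau$. By Lemma 4(a), these sets are $\delta$-fast.

Among them, mark the first that is not $\eta/8$-fast. Then mark the first later such set at which $E$ has fallen by a factor $L^2$, and continue in this way. By Lemma 4(b), at most $B$ sets are marked. The sets that are not $\eta/8$-fast therefore lie in at most $B$ stretches of steps, in each of which $E$ varies by a factor of at most $L^2$.

By (7) and (9), $\varphi(R)$ varies by $o(1)$ within a stretch. By (10), each stretch has $o(n)$ steps. Applying (10) with accuracy $\eta/8$ at all other steps gives

$$1-\frac kn-o(1)\le\varphi(R_p)\le1-\frac pn+\frac\eta8+o(1)\qquad(p\le t). \tag{17}$$

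In particular, $t\le k+\eta n/4$.

Take $h=LR_t/n$. Lemma 1(a) and (17) give $|S_{>h}|\ge t-\eta n/8-o(n)$. By (9), $|S_{>h}\setminus T_t|\le E_t/h\le n/\sqrt L$. Hence

$$|T_t\triangle S_{>h}|=t-|S_{>h}|+2|S_{>h}\setminus T_t|\le\eta n/4.$$

Also, for $p\le t$ and small $\eta$, (9) and (17) give

$$\zeta_p^2\ge(1-\delta)\Lambda\frac{n-1-p}{n-p+\eta n/4}\ge(2+\gamma)\ell.$$

By Lemma 5, $T_{t+1}$ contains at most $n/L^2$ inactive factors. Thus $T_{t+1}$ is $\eta$-admissible, which closes the induction.

The same bounds show that $T_\tau$ remains $\eta$-admissible after any $n/L^2+1$ further columns are added. During these steps, as long as an active factor is missing, Lemma 6 makes $R_t$ fall by at least $w_{\min}/L$. Since $R_\tau\le R_*$, this can happen at most $n/L^2$ times. Coverage therefore occurs within $k+\eta n$ steps.

The F statistic at step $t$ is $(d_t-1)(R_t-R_{t+1})/R_{t+1}\ge(1-1/d_t)\zeta_t^2$. Before $\tau$ we have $\zeta_t^2\ge(2+\gamma)\ell$, and from $\tau$ until coverage we have $\zeta_t^2\ge cL^2$. In both cases F is at least $2\ell$. The sequence of active sets and effects was arbitrary, so the convergence is uniform.

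If $\theta<1/2$, assign the $n$ run indicator columns to $n$ randomly chosen factors in place of their graded columns. The probability that any of these factors is active is at most $nk/m\to0$. When none is active, the proof applies unchanged. □

Averaging over the prior shows that, for $\nu>\nu^*$, all but a vanishing fraction of the generated designs have $p_{COV}=1-o(1)$. This holds for every F-to-enter threshold up to $2\log(m/k)$.

## 3 A LOWER BOUND FOR ALL DESIGNS

### 3.1 Information at Each Noise Level

The argument adds artificial noise and then removes it gradually. At every noise level, each $\ell$ units of information about $S$ cost one degree of freedom, spent on an unknown effect. Only the remaining degrees of freedom can supply further information.

Fix $X\in[-1,1]^{n\times m}$, assume the prior, and subtract $\beta_0\mathbf 1$ from $y$. Suppose an analysis has $p_{COV}\ge p$ for a constant $p>0$. In this section, expectations and entropies are taken under the law *conditioned on coverage*, whose density with respect to the original law is at most $1/p$. Constants may depend on $p$ and the prior. The letter $H$ denotes discrete or differential entropy, as appropriate.

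For $\sigma^2\le v\le k$, let $y_v=y+\sqrt{v-\sigma^2}\,\varepsilon'$, where $\varepsilon'$ is an independent standard normal vector. Let $I(v)$ be the mutual information between $S$ and $y_v$. For a set $T$ of factors, define

$$M_T=vI+X_TX_T^\top,\qquad \mathrm{df}_T(v)=n-v\operatorname{tr}M_T^{-1}=\sum_{j\in T}x_j^\top M_T^{-1}x_j.$$

The effective degrees of freedom $\mathrm{df}_T(v)$ increase with $T$ and decrease with $v$.

**Lemma 7** *Uniformly in $v$, $H(y_v\mid S)=\tfrac12\mathbb E\log\det M_S+O(k)$.*

**Proof.** Let $\xi=(\beta_S,\varepsilon,\varepsilon')\in\mathbb R^{k+2n}$. Then $\mathbb E\|\xi\|^2\le Ck$. The joint density of $(S,\xi)$ is at most $e^{Ck}/\binom mk$. Since $H(S)\le\log\binom mk$, it follows that $H(\xi\mid S)\ge-Ck$.

We can write $y_v=M_S^{1/2}O\xi$, where $O$ depends on $S$ and has orthonormal rows. Complete it to an orthogonal matrix with further rows $O'$. The Gaussian maximum entropy bound shows that $H(O\xi\mid S)$ and $H(O'\xi\mid S)$ are at most $Ck$. Their sum is at least $H(\xi\mid S)$. Hence $|H(O\xi\mid S)|\le Ck$, which proves the claim. □

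The next proof uses greedy column deletion, an idea of de Hoog and Mattheij (2007). See Dereziński and Warmuth (2018) for a regularized version.

**Lemma 8** *Uniformly in $v$, $I(v)\le\ell\,\mathbb E\,\mathrm{df}_S(v)+O(k\log L)$.*

**Proof.** Fix $S$ and $y_v$. Put $d=\mathrm{df}_S(v)$ and $Q(T)=y_v^\top M_T^{-1}y_v$. For $j\in T\subseteq S$, the Sherman–Morrison formula gives

$$Q(T\setminus j)-Q(T)=\frac{(x_j^\top M_T^{-1}y_v)^2}{1-x_j^\top M_T^{-1}x_j}.$$

Over $j\in T$, the numerators sum to at most $Q(T)$. The denominators are positive and sum to at least $|T|-d$. If $|T|>d$, some deletion therefore multiplies $Q$ by at most $1+1/(|T|-d)$.

Starting from $S$, make such deletions until $\min\{k,\lceil d+k/L\rceil\}$ columns remain. The factors telescope, giving a set $T=T(S,y_v)$ with

$$|T|\le d+k/L+1,\qquad Q(T)\le L\,Q(S)\le L\|\xi\|^2.$$

Compare the law of $T$ with independent inclusion of each factor with probability $k/m$. This gives $H(T)\le\ell\,\mathbb E|T|+2k$. The maximum entropy bound for $M_T^{-1/2}y_v$, together with $\det M_T\le\det M_S$, gives

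$$H(y_v\mid T)\le\tfrac12\mathbb E\log\det M_S+O(k\log L).$$

Now use $H(y_v)\le H(T)+H(y_v\mid T)$ and Lemma 7. □

### 3.2 Impossibility Theorem

**Theorem 2** *Assume (1), (2), the prior, and $\nu<\nu^*$. For every sequence of designs in $[-1,1]^{n\times m}$ and analyses returning at most $k^{1+o(1)}$ factors, $p_{COV}\to0$.*

**Proof.** Otherwise $p_{COV}\ge p>0$ along a subsequence, and Section 3.1 applies.

We first evaluate $I$ at the two ends. Sampling without replacement gives nonpositive covariances, so each coordinate of $y_k$ has variance at most $Ck$ under the original law. The same bound, with a larger constant, holds after conditioning. Hence $H(y_k)\le\frac n2\log k+O(k)$, and Lemma 7 gives $I(k)=O(k)$.

At the other end, $H(S)\ge\log\binom mk-\log(1/p)$. Given $y$, the set $S$ lies in a list of $k^{1+o(1)}$ factors, so $H(S\mid y)=o(kL)$. Thus $I(\sigma^2)\ge(1-o(1))k\ell$.

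Put $N=\lceil\sqrt L\rceil$, $\Delta=N^{-1}\log(k/\sigma^2)$, $v_i=ke^{-i\Delta}$ and $J_i=I(v_i)/\ell$. We have shown that $J_0=o(k)$ and $J_N\ge k-o(k)$.

The entropy $H(y_v)$ is nondecreasing in $v$. The derivative of $\log\det M_S$ with respect to $\log v$ is $n-\mathrm{df}_S(v)$, which is also nondecreasing. Lemma 7 therefore gives

$$J_{i+1}-J_i\le\frac\Delta{2\ell}\big(n-\mathbb E\,\mathrm{df}_S(v_i)\big)+O(k/L),\qquad\frac\Delta{2\ell}=\frac{\alpha+o(1)}N. \tag{18}$$

Substituting Lemma 8,

$$n-J_{i+1}\ge\Big(1-\frac\Delta{2\ell}\Big)(n-J_i)-O(k/L). \tag{19}$$

After $N$ iterations, $n-k\ge e^{-\alpha}n-o(k)$. This means $\nu\ge\nu^*$, a contradiction. □

Dummy columns do not affect $y$, so Theorem 2 covers analyses that use them. Because the sequences are arbitrary, it also covers randomized designs and analyses.

## 4 COMPARISONS

### 4.1 Classical Design Criteria

For a two-level design, $E(s^2)$ is the average of $\langle x_i,x_j\rangle^2$ over pairs of distinct factors. Under (2), its minimum is $(1+o(1))n$. We define the D efficiency $e_D$ as the geometric mean of the $n-1$ largest eigenvalues of $X_c^\top X_c/m$, where $X_c$ is $X$ with its columns centered. This is the diffuse-prior form of the Bayesian D criterion, and it is at most $n/(n-1)$.

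**Theorem 3** *Assume (1), (2) and the prior. For every $A\ge1$ there is $\nu_A>\nu^*$ with the following property. If $\nu<\nu_A$, then $p_{COV}\to0$ for every sequence of two-level designs satisfying $E(s^2)\le An$ or $e_D\ge1/A$, under every analysis returning at most $k^{1+o(1)}$ factors.*

**Proof.** By Theorem 2, we may assume $\nu^*\le\nu\le\nu^*+1$. The matrix $\Sigma=XX^\top/m$ has trace $n$. We claim that it has at least $c_0n$ eigenvalues of size at least $c_0$, where $c_0=c_0(A)>0$.

If $E(s^2)\le An$, then $\operatorname{tr}\Sigma^2\le(A+1)n$. The eigenvalues of size at least $1/2$ sum to at least $n/2$, so Cauchy–Schwarz gives the claim. Suppose instead that $e_D\ge1/A$. Centering does not increase the eigenvalues, and any of them have product at most $e^{\operatorname{tr}\Sigma}=e^n$. Failure of the claim would give $e_D^{\,n-1}\le e^nc_0^{\,n-1-c_0n}$, which is impossible for small $c_0$.

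Set $v=k$ and reveal the members of $S$ in random order, under the original law. Adding a column $x$ to the revealed set $T$ raises $\mathrm{df}_T(k)$ by

$$\frac{k\,x^\top M_T^{-2}x}{1+x^\top M_T^{-1}x}\in[0,1].$$

While $\mathrm{df}_T(k)\le c_0n/4$, the matrix $X_TX_T^\top$ has at most $c_0n/2$ eigenvalues above $k$. Let $\Pi$ project onto its other eigenvectors. The increment is at least $\|\Pi x\|^2/(4(k+n))$. The average of $\|\Pi x\|^2$ over unrevealed columns is at least

$$\operatorname{tr}(\Pi\Sigma)-kn/m\ge c_0^2n/2-o(n).$$

The conditional mean increment is therefore bounded below by a positive constant. By Azuma's inequality, $\mathrm{df}_S(k)\ge2c_1n$ w.h.p., where $c_1=c_1(A,\alpha)>0$.

Suppose $p_{COV}\ge p>0$ along a subsequence. After conditioning on coverage, we still have $\mathbb E\,\mathrm{df}_S(v)\ge c_1n$ for all $v\le k$. Fix $0<\omega<1$. Use this bound in (18) for the first $\lfloor\omega N\rfloor$ iterations, and use (19) for the rest. This yields

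$$1-\frac1\nu\ge e^{-\alpha}\cdot e^{\alpha\omega}\big(1-\alpha\omega(1-c_1)\big).$$

For small $\omega$, the factor multiplying $e^{-\alpha}$ exceeds one. The inequality then fails for all $\nu$ below some $\nu_A>\nu^*$. □

For $\nu^*<\nu<\nu_A$, these classical designs thus fail under every analysis allowed in Theorem 3, while the proposed design succeeds under forward selection.

### 4.2 Earlier Bounds

Table 1 evaluates the formulas for fixed error variance. The third column combines the capacity bound with the dimension requirement $n\ge k$. The last column is the sufficient condition of Fletcher, Rangan, and Goyal (2012), which concerns their Gaussian model.

Table 1: Limiting numbers of runs per active factor.

| $\theta$ | $\alpha$ | $\max\{1,1/\alpha\}$ | Threshold $\nu^*$ | Condition (3) |
|---|---|---|---|---|
| 1/3 | 0.25 | 4.00 | 4.52 | 15.93 |
| 1/2 | 0.50 | 2.00 | 2.54 | 12.66 |
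| 2/3 | 1.00 | 1.00 | 1.58 | 10.90 |
| 3/4 | 1.50 | 1.00 | 1.29 | 10.29 |

## 5 CONCLUSIONS

Under (1), (2) and the prior, the best coverage probability with a list of at most $k^{1+o(1)}$ factors jumps from zero to one at $k/(1-e^{-\alpha})$ runs. Forward selection on a two-level design with dummy columns reaches this threshold. To first order in the run size, neither additional factor levels nor a more elaborate analysis can help. Optimizing $E(s^2)$ or D efficiency costs a constant factor, which supports the choice of Allen and Bernshteyn (2003) and Zheng and Allen (2007) to optimize $p_{COV}$ directly.

Several limitations remain. The proofs need $\log k$ to be large and give no guarantee for small experiments. The design requires $k$ to be known, and the model omits the interactions included in the simulations of Zheng and Allen (2007). We have not shown that dummy columns can be avoided when $\theta\ge1/2$. For small experiments, it would be useful to test graded designs as starting populations for simulation optimization.

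## REFERENCES

Abraham, B., H. Chipman, and K. Vijayan. 1999. Some risks in the construction and analysis of supersaturated designs. *Technometrics* 41.

Allen, T. T., and M. Bernshteyn. 2003. Supersaturated designs that maximize the probability of identifying active factors. *Technometrics* 45.

Booth, K. H. V., and D. R. Cox. 1962. Some systematic supersaturated designs. *Technometrics* 4:489–495.

de Hoog, F. R., and R. M. M. Mattheij. 2007. Subset selection for matrices. *Linear Algebra and its Applications* 422:349–359.

Dereziński, M., and M. K. Warmuth. 2018. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research* 19.

Fletcher, A. K., and S. Rangan. 2012. Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Transactions on Signal Processing* 60:1010–1021.

Fletcher, A. K., S. Rangan, and V. K. Goyal. 2012. Ranked sparse signal support detection. *IEEE Transactions on Signal Processing* 60. arXiv:1110.6188.

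Hahn-Klimroth, M., and N. Müller. 2022. Near optimal efficient decoding from pooled data. In *Proceedings of the Conference on Learning Theory*. arXiv:2108.04342.

Jones, B., D. K. J. Lin, and C. J. Nachtsheim. 2008. Bayesian D-optimal supersaturated designs. *Journal of Statistical Planning and Inference* 138:86–92.

Joseph, A. 2013. Variable selection in high dimensions with random designs and orthogonal matching pursuit. *Journal of Machine Learning Research* 14. arXiv:1109.0730.

Joseph, A., and A. R. Barron. 2014. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory* 60:919–942.

Marley, C. J., and D. C. Woods. 2010. A comparison of design and model selection methods for supersaturated experiments. *Computational Statistics & Data Analysis* 54:3158–3167.

McCann, L., and R. E. Welsch. 2007. Robust variable selection using least angle regression and elemental set sampling. *Computational Statistics & Data Analysis* 52:249–257.

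Reeves, G., J. Xu, and I. Zadik. 2019. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rudelson, M., and R. Vershynin. 2013. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18.

Scarlett, J., and V. Cevher. 2017. Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Transactions on Information Theory* 63. arXiv:1501.07440.

Stallrich, J. W., K. Young, M. L. Weese, B. J. Smucker, and D. J. Edwards. 2025. An optimal design framework for lasso sign recovery. *Journal of the Royal Statistical Society, Series B*. arXiv:2303.16843.

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81:73–205.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434.

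Tropp, J. A., and A. C. Gilbert. 2007. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory* 53:4655–4666.

Wang, W., M. J. Wainwright, and K. Ramchandran. 2010. Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices. *IEEE Transactions on Information Theory* 56. arXiv:0806.0604.

Zheng, N., and T. T. Allen. 2007. Subset selection and optimization for selecting binomial systems applied to supersaturated design generation. In *Proceedings of the 2007 Winter Simulation Conference*.
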